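# Query-Optimal Quantum Next Generation Reservoir Computing: Constant Normalization and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum next generation reservoir computing (QNG-RC) forecasts a quantum state by applying a block-encoded weight matrix $W$ to nonlinear features of past states. The training theorem of Sornsaeng, Dangniam and Chotibut encodes $W$ with a normalization that grows with the condition number of the data, and every forecast pays this factor. We show that for unitary dynamics the normalization can be $\sqrt2$. Let $K=\sqrt T/\sigma$, where $T$ is the number of samples and $\sigma$ is the smallest regularized singular value of the feature matrix. Error $\delta$ then costs $O(K\log(1/\delta))$ queries to the past states and only $O(K)$ queries to the far-future targets. We prove matching lower bounds on actual unitary trajectories. For arbitrary data we reach normalization $2\|W\|$, by a theorem that contains the earlier one. Without regularization, the conditioning of the nonlinear features drops out for generic dynamics. Finally, a readout that is accurate along a whole trajectory with $r$ resolved energy levels takes $\Theta(\sqrt r/\delta)$ queries, whatever the condition number.

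## I. Motivation and Introduction

An algorithm that takes quantum states as data and returns quantum states as forecasts never has to write down a many-body wave function. Sornsaeng, Dangniam and Chotibut [1] built such an algorithm from next generation reservoir computing (NG-RC) [2]. Its cost is measured in calls to the oracles that prepare the training states. We lower this cost and show that the new cost is optimal for unitary dynamics. We first recall the model and the known training theorem, and then explain where that theorem loses.

**NG-RC.** Let $s_n\in\mathbb C^D$, $D=2^d$, be a time series of unit vectors. The delay vectors and feature vectors of Ref. [1] are
$$o_k=\frac{|0\rangle s_k+|1\rangle s_{k-1}}{\sqrt2},\qquad x_k=\frac{o_k\oplus(o_k\otimes o_k)}{\sqrt2},\tag{1}$$
with $x_k$ padded by zeros to $2d+3$ qubits. The target $y_k=s_{k+\tau}$ lies $\tau\ge1$ steps ahead. From $T=2^t\ge2$ samples one forms $X=(x_0,\dots,x_{T-1})$ and $Y=(y_0,\dots,y_{T-1})$. Tikhonov regularization with $0\le\lambda\le T$ gives the weight matrix
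$$W=YX^\dagger(XX^\dagger+\lambda I)^{+},\tag{2}$$
where $+$ denotes the pseudoinverse. We call the series a *unitary trajectory* if $s_n=U^ns_0$ for some unknown unitary $U$.

**Learning quantum dynamics with QNG-RC.** Write $\sigma_{\min}$ for the smallest nonzero singular value. Suppose we know a number $\sigma>0$ with
$$\lambda\le\sigma^2\le\sigma_{\min}(X)^2+\lambda,\qquad\text{and put}\qquad K=\sqrt T/\sigma.\tag{3}$$
For the largest such $\sigma$, the condition number in Ref. [1] is $\kappa=\sqrt{\|X\|^2+\lambda}/\sigma$. The main theorem of Ref. [1] block-encodes $W$ to error $\delta$ with normalization and query count
$$\alpha_0=\frac{2\sqrt2\,\kappa\|Y\|}{\|X\|+\sqrt\lambda}\ \ge\ \frac{2\|Y\|}{\sigma},\qquad O\!\left(\Big(K+\frac{\sqrt T}{\|Y\|}\Big)\log\frac{\kappa\|Y\|}{\delta}\right).\tag{4}$$

**Challenges in using the trained weight matrix.** For a unitary trajectory with $\lambda\le\|X\|^2$, the normalization $\alpha_0$ is of order $\kappa$. Yet $\|W\|\le\sqrt2$, as we shall see. The loss comes from encoding $Y$ and the pseudoinverse of $X$ separately, which ignores that $Y$ is small wherever $X$ is small. A forecast must then repeat the training circuit about $\kappa$ times, so it pays for the conditioning twice.

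A second challenge is that the oracles have different prices. In the examples of Ref. [1] the targets lie $10^6$ steps ahead, so we would like to call their oracle as rarely as possible. A third is that the quadratic features can be much worse conditioned than the states themselves. Our results address all three.

**Related works.** Ref. [1] relies on the quantum singular value transform (QSVT) [3] and on quantum regularized least squares [4]. The algorithms closest to ours implement a polar factor, for the Procrustes problem [5,6] or for the Uhlmann transformation [7]. They transform a *product* of two data matrices. On our linear features, the bounds of Utsumi *et al.* [7] become $O(K_S^2\log(1/\delta))$ and $O(r/\delta^2)$, in the notation of Theorems 4 and 5. Their algorithm is essentially optimal for general pairs of states. We gain a square root in both bounds because our two matrices have the same Gram matrix.

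Low and Su [8] introduced block preconditioning, and Dalzell and Su [9] used a two-sided version to reduce the normalization of eigenprojections. Our Theorem 2 adapts that technique. For linear systems with one right-hand side, optimal separate counts for the matrix and the vector oracles are known [8,10,11], as are solvers whose cost is not set by the condition number [12]. Those solvers output one state, whereas here the output is an operator that must be correct on all inputs.

Our lower bounds use the hybrid method [13] and the polynomial method [14]. The new difficulty is that each hard instance must be the feature matrix of a single trajectory. We know of no earlier lower bound for this training problem.

## II. Method and Results

We state the results here and prove them in the supplementary material.

**Block encoding.** A circuit $\mathcal U$ *encodes* a possibly rectangular matrix $A$ if $A=(\langle0|^{\otimes a'}\otimes I)\,\mathcal U\,(|0\rangle^{\otimes a}\otimes I)$. It is an *$(\alpha,\delta)$-block-encoding* of $W$ if it encodes some $A$ with $\|\alpha A-W\|\le\delta$ in spectral norm. Throughout, $0<\delta\le1/2$ and all implied constants are absolute.

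**Input and target assumptions.** We use the exact oracles of Ref. [1],
$$\mathcal O_j:\ |0\rangle^{\otimes d}|k\rangle\mapsto|s_{k+j}\rangle|k\rangle,\qquad j\in\{0,-1,\tau\},\quad 0\le k<T,$$
together with their inverses and controlled versions. A circuit must work for every unitary completion of these maps. Let $Q_h$ count the calls to the history oracles $\mathcal O_0,\mathcal O_{-1}$, and let $Q_\tau$ count the calls to the target oracle $\mathcal O_\tau$. Put $Q=Q_h+Q_\tau$.

**Training phase.** We first give the *targets* quadratic features as well. On a unitary trajectory, the lifted target matrix has the same singular values and right singular vectors as $X$. We can therefore split the regression filter into two bounded factors and apply one to each matrix. One factor is a crude polynomial step. The other cancels the error of that step to high precision, so only one of the two oracles pays for precision.

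**Theorem 1.** *For every unitary trajectory obeying (3), we can construct a $(\sqrt2,\delta)$-block-encoding of $W$ with*
$$Q_h=O\big(K\log(1/\delta)\big),\qquad Q_\tau=O(K).$$
*The two counts can also be interchanged.*

Compared with (4), the normalization drops from order $\kappa$ to $\sqrt2$, and fewer queries are used. The trajectory $s_n=(-1)^ns_0$ has $\|W\|=\sqrt2\,T/(T+2\lambda)$. Hence the constant $\sqrt2$ is best possible as $\lambda/T$ and $\delta$ tend to zero.

The next theorem assumes nothing about the dynamics.

**Theorem 2.** *Consider any time series obeying (3), with known bounds $\beta\ge\|W\|$, $\beta>0$, and $\Lambda\ge\|Y(X^\dagger X+\sigma^2I)^{-1/2}\|$. We can construct a $(2\beta,\delta)$-block-encoding of $W$ with*
$$Q=O\!\left(K\Big(1+\frac{1+\Lambda}{\beta}\Big)\log\Big(2+\frac\beta\delta\Big)\right).$$

The choice $\beta=\Lambda=\|Y\|/\sigma$ is always valid and recovers (4). If $Y=W_*X+R$ for some $W_*$ and $R$, one may instead take $\beta=\Lambda=1+\|W_*\|+\|R\|/\sigma$. Thus $O(K\log(1/\delta))$ queries give constant normalization whenever some bounded readout fits the data up to an error of norm $O(\sigma)$. The dynamics may be dissipative or nonlinear.

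Theorem 1 is optimal, in the following sense.

**Theorem 3.** *Fix $d,T,\tau,\lambda,\sigma$ with $\lambda\le\sigma^2$ and $K\ge3$. Suppose that one circuit is an $(\alpha,\delta)$-block-encoding of $W$ for all unitary trajectories obeying (3).*

*(a) For every $\alpha$, even when $d=1$,*
$$Q\ge\frac K2\ln\frac1{6\delta}-2.$$

*(b) Suppose also that $\delta\le1/60$, $\tau\ge2T$, $D>4\tau$ and $\sigma^2-\lambda+\lambda/T\le1$. Then*
$$\min(Q_h,Q_\tau)\ge\frac{K}{150\,\alpha}.$$

The last hypothesis in (b) holds, for instance, if $\sigma\le1$ or $\sigma^2=\lambda$. In the range of (b), Theorems 1 and 3 determine all achievable pairs of counts at normalization $\sqrt2$, up to constants. The smaller count must be at least of order $K$, and the larger at least of order $K\log(1/\delta)$.

**Training without regularization.** The skipping-ahead experiments of Ref. [1] use $\lambda=0$. There, generic dynamics is much easier than the worst case. Expand a unitary trajectory in its $r$ populated levels,
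$$s_n=\sum_{j=1}^ra_j\omega_j^nv_j,\tag{5}$$
with amplitudes $a_j>0$, distinct eigenvalues $\omega_j$ and orthonormal eigenvectors $v_j$.

Call the trajectory *nonresonant* if $\omega_i\omega_j\ne\omega_l$ for all $i,j,l$. Any trajectory has this property after replacing $U$ by $e^{i\varphi}U$, for all but finitely many phases $e^{i\varphi}$. Call it *resolved* if the angles between the $\omega_j$ are at least some $\Delta$ with $T\ge2+4\pi/\Delta$. Finally, put $K_S(T)=\sqrt T/\sigma_{\min}(s_0,\dots,s_{T-1})$, which depends only on the raw states.

**Theorem 4.** *Let $\lambda=0$ and consider nonresonant trajectories with $T\ge r(r+3)/2$.*

*(a) Theorem 1 holds with $K$ replaced by any known upper bound on $K_S(T)$. No bound on $\sigma_{\min}(X)$ is needed. For a resolved trajectory, $K_S(T)\le\sqrt2/a_{\min}$.*

*(b) Fix any one such trajectory with $r<D$, resolved or not, and put $T'=2(T+\tau+1)$. A circuit that is an $(\alpha,1/5)$-block-encoding of $W$ for all its rotated copies $(Rs_n)_n$, with $R$ unitary, has*
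$$Q\ge\frac{K_S(T')}{2\alpha}\ge\frac1{2\alpha\,a_{\min}}.$$

At constant error, the cost is therefore $\Theta(1/a_{\min})$ for *each* resolved trajectory covered by (b). For comparison, if the products $\omega_i\omega_j$ with $i\le j$ are distinct, then $K\ge\sqrt2/a_{\min}^2$ and $\alpha_0\ge2a_{\max}K$. The product of the two quantities in (4) is then at least of order $a_{\max}/a_{\min}^4$.

**Prediction phase.** Let $\tilde x$ be a test feature vector with $\|W\tilde x\|\ge\eta$, where $0<\eta\le1$. Apply Theorem 1 with error $\eta\delta/2$. One run succeeds with probability at least $\eta^2/8$ and then returns $W\tilde x/\|W\tilde x\|$ to within $\delta$. If $W\tilde x$ is within $1/2$ of the true future state, we can take $\eta=1/2$. A constant expected number of runs then replaces the $O(\kappa\kappa_W\log(\kappa_W/\delta))$ runs of Ref. [1], where $\kappa_W$ is the condition number of $W$.

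If the test states lie on the training trajectory, however far in the future, we can remove $a_{\min}$ as well.

**Theorem 5.** *For resolved trajectories with at most $r$ levels, $O(\sqrt r/\delta)$ queries suffice to encode a matrix $\widetilde W/\sqrt2$ such that*
$$\|\widetilde Wx_n-s_{n+\tau}\|\le\delta\quad\text{for all }n\in\mathbb Z.\tag{6}$$
*Conversely, let $2\le r\le D$, $T\ge4r+2$, $\tau\ge\max(r,\pi\alpha)$ and $\delta<1/4$. A circuit that encodes some $\widetilde W/\alpha$ satisfying (6) on every such trajectory has $Q\ge\sqrt{r-1}/(8\alpha\delta)$.*

*Number of ancilla qubits.* All our circuits use $t+O(1)$ qubits besides the feature register, compared with $2\max(2d+3,t)+2$ ancillas in Ref. [1]. They use $O(d+t)$ further gates per oracle call.

## III. Conclusion and Outlooks

For unitary dynamics, the QNG-RC weight matrix can be applied with constant success amplitude and an optimal number of queries. The number of calls to the far-future targets need not depend on the precision. Theorem 4(b) also limits the speedup. Since $a_{\min}\le r^{-1/2}$, encoding $W$ in that setting is exponentially expensive when exponentially many levels are populated.

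Theorem 1 extends to $m$ delays and monomials of degree $p$. One lifts the targets to $(y_k\oplus y_k^{\otimes p})/\sqrt2$, and the same proof multiplies $Q_h$ by $O(mp)$ and $Q_\tau$ by $O(p)$.

We have not proved that the dependence on $\Lambda/\beta$ in Theorem 2 is optimal. For unresolved spectra, Theorem 4 leaves a gap between $K_S(T)$ and $K_S(T')$. It would also be useful to know how much oracle noise the precision-independent count $Q_\tau$ can tolerate.

# Supplementary Material

## S1. Matrix manipulations with block encoding

A circuit $|0\rangle|k\rangle\mapsto|c_k\rangle|k\rangle$, followed by Hadamard gates on the index register, encodes $(c_0,\dots,c_{T-1})/\sqrt T$. Thus $X/\sqrt T$ costs $O(1)$ history calls and $Y/\sqrt T$ costs one target call [1]. We use the following facts from Ref. [3].

- Adjoints and products of encoded matrices are encoded with one use of each factor.
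- Encodings of $A_i/\alpha_i$ give an encoding of $\sum_iA_i/\sum_i\alpha_i$ with one use of each.
- (QSVT.) Let $A=\sum_j\varsigma_j|l_j\rangle\langle m_j|$ be a singular value decomposition of an encoded matrix. Let $P$ be a real polynomial of degree $n$ with $|P|\le1$ on $[-1,1]$. If $P$ is odd, $O(n)$ uses encode $P[A]:=\sum_jP(\varsigma_j)|l_j\rangle\langle m_j|$. If $P$ is even, they encode $P(\sqrt{AA^\dagger})$.

We extend every matrix by zero to one register of $2d+t+O(1)$ qubits, using flag qubits to test its input and output subspaces. Each construction below nests a constant number of the above operations. This gives the qubit and gate counts in the main text.

The first lemma is a variant of the bounded approximation results in Refs. [3,15]. We include a proof because its logarithm must not depend on $\rho$.

**Lemma S1 (Bounded approximation).** *Let $J=-J\subseteq[-1,1]$ be nonempty and closed, and let $0<\rho\le1$, $0<\epsilon\le1/2$ and $C\ge1$. Let $f$ be even or odd, analytic, and bounded by $C$ on the complex $\rho$-neighborhood of $J$. Suppose $f$ takes values in $[-1,1]$ at the real points of this neighborhood. Then some real polynomial $P$ of the same parity and of degree $O(\rho^{-1}\log(C/\epsilon))$ satisfies $|P|\le1$ on $[-1,1]$ and $|P-f|\le\epsilon$ on $J$.*

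*Proof.* Put $m=\lceil\log_2(2C/\epsilon)\rceil$ and $\ell=\rho/(4m+4)$. Convolve the indicator of the real $\rho/4$-neighborhood of $J$ with $m+1$ uniform densities on $[-\ell,\ell]$. The result $\chi$ is an even $C^m$ function with values in $[0,1]$. It equals 1 on $J$, is supported within $\rho/2$ of $J$, and has $|\chi^{(j)}|\le\ell^{-j}$ for $j\le m$.

On the support of $\chi$, Cauchy's estimate gives $|f^{(j)}|\le Cj!(2/\rho)^j\le C\ell^{-j}$. Hence $|(\chi f)^{(m)}|\le C(2/\ell)^m$. Jackson's theorem [16] implies that, for $n\ge2m$, every $F\in C^m[-1,1]$ is within $(\pi/n)^m\|F^{(m)}\|_\infty$ of a polynomial of degree $n$. With $n=\lceil4\pi/\ell\rceil$, this approximates $\chi f$ to within $C2^{-m}\le\epsilon/2$. Take the part of the right parity and divide by $1+\epsilon/2$. ∎

Our crude step is an integrated Jackson kernel. For odd $N\ge1$ define
$$g_N(x)=\frac1Z\int_0^x\left(\frac{\sin(N\arcsin u)}{Nu}\right)^4du,$$
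with $Z$ chosen so that $g_N(1)=1$. This is an increasing odd polynomial of degree $4N-3$.

**Lemma S2 (Polynomial step).** *For $0<x\le1$,*
$$g_N(x)\ge\tfrac19\min(Nx,1),\qquad 1-g_N(x)\le3(Nx)^{-3}.\tag{S1}$$
*There is also an absolute constant $c\in(0,1/2]$ such that $|g_N(z)|\ge c\min(N|z|,1)$ for all complex $z$ within $c/N$ of $[-1/2,1/2]$.*

*Proof.* The integrand is at most $\min(1,(Nu)^{-4})$, and it is at least $(2/\pi)^4$ for $u\le1/N$. Thus $(2/\pi)^4\le NZ\le4/3$, and (S1) follows by integration.

The polynomials $g_N(x)$ and $g_N(x)/(Nx)$ have degree below $4N$ and are bounded by 7 on $[-1,1]$. Bernstein's inequality states that $|P(\cos\vartheta)|\le e^{\deg P\,|\mathrm{Im}\,\vartheta|}\max_{[-1,1]}|P|$. So both polynomials are $O(1)$ within $1/(4N)$ of $[-1/2,1/2]$, and their derivatives are $O(N)$ within $1/(8N)$. At each point of the interval, one of them has modulus at least $1/9$. For small enough $c\le1/18$, that one stays above $1/18$ within distance $c/N$. ∎

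The next lemma is the core of the training algorithm.

**Lemma S3 (Regression between matrices with equal Gram matrices).** *Let $A,B$ be encoded matrices with $A^\dagger A=B^\dagger B$ and $\|A\|\le1/2$. Let $0\le\nu\le\gamma\le1$, $\gamma>0$ and $0<\epsilon\le1/2$. Suppose that $\varsigma^2+\nu^2\ge\gamma^2$ for every nonzero singular value $\varsigma$ of $A$. Then*
$$H=BA^\dagger(AA^\dagger+\nu^2I)^+$$
*has a $(1,\epsilon)$-block-encoding with $O(1/\gamma)$ uses of $B$ and $O(\gamma^{-1}\log(1/\epsilon))$ uses of $A$. The counts can be interchanged.*

*Proof.* Equal Gram matrices give decompositions $A=\sum_j\varsigma_j|l_j\rangle\langle m_j|$ and $B=\sum_j\varsigma_j|l'_j\rangle\langle m_j|$ with $\varsigma_j>0$. Put $h(x)=x^2/(x^2+\nu^2)$. For odd $P$,
$$H=\sum_jh(\varsigma_j)|l'_j\rangle\langle l_j|,\qquad g_N[B]\,P[A]^\dagger=\sum_jg_N(\varsigma_j)P(\varsigma_j)|l'_j\rangle\langle l_j|.\tag{S2}$$
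Exchanging $A$ and $B$ turns $H$ into $H^\dagger$, which proves the last sentence of the lemma.

*Case $\nu\ge\gamma/2$.* Let $N$ be the least odd integer with $N\ge5/\nu$. We claim that $h\le g_N$ on $[0,1]$. For $x\le\nu/3$,
$$h(x)\le x^2/\nu^2\le\tfrac19\min(Nx,1)\le g_N(x).$$
For $x\ge\nu/3$,
$$1-g_N(x)\le\frac{9\nu^2}{125x^2}\le\frac{\nu^2}{10x^2}\le1-h(x).$$
So the odd function $f=h/g_N$ is bounded by 1 on $[-1,1]$.

Within $c/N$ of $J=[-1/2,1/2]$ we have $|\mathrm{Im}\,z|\le\nu/2$, and hence $|z^2+\nu^2|\ge|z|^2+\nu^2/2$. This gives $|h(z)|\le\min(N|z|,1)$. By Lemma S2, $|f|\le1/c$ there, and the singularity at 0 is removable. Lemma S1 supplies a polynomial $P$ of degree $O(N\log(1/\epsilon))$ that is $\epsilon$-close to $f$ on $J$. By (S2), $g_N[B]P[A]^\dagger$ is $\epsilon$-close to $H$.

*Case $\nu<\gamma/2$.* All $\varsigma_j$ now lie in $J=\{x:\gamma/2\le|x|\le1/2\}$. Let $N$ be the least odd integer with $N\ge8/\gamma$, and put $\rho=c/N\le\gamma/16$. On the $\rho$-neighborhood of $J$, Lemma S2 gives $|g_N|\ge c$, and (S1) gives $|g_N|\ge5/8$ at its real points. Apply Lemma S1 to $1/(2g_N)$ with error $\epsilon/10$. The resulting matrix $g_N[B]P[A]^\dagger$ has all its coefficients in (S2) within $\epsilon/10$ of $1/2$.

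Next apply the QSVT with $3x-4x^3$, which is one round of oblivious amplitude amplification [17]. On $[-1,1]$ this polynomial is bounded by 1 and is 9-Lipschitz, and it equals 1 at $1/2$. We obtain $\sum_j|l'_j\rangle\langle l_j|$ to within $9\epsilon/10$.

Finally, $\mathrm{Re}\,z^2>0$ on the neighborhood, so $|h|\le1$ there. Lemma S1 gives an even polynomial $P'$ that is $\epsilon/10$-close to $h$ on $J$. Multiplying on the right by $P'(\sqrt{AA^\dagger})$ yields $H$ to within $\epsilon$.

In both cases $B$ is used $O(N)=O(1/\gamma)$ times. ∎

### A. Proof of Theorem 1

Unitarity gives $\langle o_k,o_l\rangle=\langle s_k,s_l\rangle=\langle y_k,y_l\rangle=:G_{kl}$. Let $\widehat Y$ have columns $(y_k\oplus(y_k\otimes y_k))/\sqrt2$. Writing $\circ$ for the entrywise product,
$$X^\dagger X=\tfrac12(G+G\circ G)=\widehat Y^\dagger\widehat Y.\tag{S3}$$
Encoding $\widehat Y/\sqrt T$ takes $O(1)$ target calls and no history calls. Apply Lemma S3 with
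$$A=\frac X{2\sqrt T},\quad B=\frac{\widehat Y}{2\sqrt T},\quad\nu=\frac{\sqrt\lambda}{2\sqrt T},\quad\gamma=\frac1{2K},\quad\epsilon=\frac\delta{\sqrt2}.$$
Here $\gamma\le1$ because $\sigma^2\le2T$. Let $E$ select the linear summand of a vector, so that $Y=\sqrt2E\widehat Y$. Then $W=\sqrt2EH$, and $E$ costs no queries. This also shows that $\|W\|\le\sqrt2$. ∎

### B. Proof of Theorem 2

Put $\mu=\lambda+\sigma^2/4$ and $W_\mu=YX^\dagger(XX^\dagger+\mu I)^{-1}$. Both $W$ and $W_\mu$ vanish on the orthogonal complement of the range of $X$. On that range,
$$W=W_\mu\,\phi\big(\sqrt{XX^\dagger/T}\big),\qquad\phi(x)=1+\frac{\sigma^2}{4(Tx^2+\lambda)}.\tag{S4}$$
Since $\phi\ge1$, we have $\|W_\mu\|\le\beta$. Define
$$A=\begin{pmatrix}\sqrt\mu I&X\\X^\dagger&-\sqrt\mu I\end{pmatrix},\qquad B=(0\ \ Y),\qquad C=\begin{pmatrix}I\\0\end{pmatrix}.$$
Then $A^2=(XX^\dagger+\mu I)\oplus(X^\dagger X+\mu I)$. It follows that $\|A^{-1}\|\le\mu^{-1/2}$, $\|BA^{-1}\|\le2\Lambda$ and $BA^{-1}C=W_\mu$.

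In the spirit of Refs. [8,9], we border $A$ so that $W_\mu$ dominates the inverse. Put $\Lambda'=2\Lambda+\beta$ and $b=\sqrt\mu\,\beta/(10\Lambda')$. Direct multiplication shows that
$$M=\begin{pmatrix}bI&0&0\\-\sqrt\mu C&A&0\\0&-B/\Lambda'&bI\end{pmatrix}\quad\text{has}\quad bM^{-1}=\begin{pmatrix}I&0&0\\\sqrt\mu A^{-1}C&bA^{-1}&0\\10W_\mu/\beta&BA^{-1}/\Lambda'&I\end{pmatrix}.$$
The diagonal, the subdiagonal and the corner have norms at most 1, 1 and 10. Hence $\|bM^{-1}\|\le12$.

Summing the blocks encodes $M/\alpha_M$ with $O(1)$ queries, where $\alpha_M=O(\sqrt T(1+1/\Lambda'))$. The singular values of $M/\alpha_M$ lie in $[\gamma,1]$, where $\gamma=b/(12\alpha_M)$ and
$$1/\gamma=O\big(K(1+\Lambda+\beta)/\beta\big).$$
Apply Lemma S1 to $9\gamma/(10x)$ on $\{\gamma\le|x|\le1\}$ with $\rho=\gamma/10$. Then $P[M/\alpha_M]^\dagger$ is $\epsilon$-close to $\frac3{40}bM^{-1}$. Its lower left corner is $\epsilon$-close to $3W_\mu/(4\beta)$.

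Now take $J=\{x\in[-1,1]:Tx^2+\lambda\ge\sigma^2\}$ and $\rho=1/(4K)$. On the $\rho$-neighborhood of $J$ we have $|\sqrt Tz\pm i\sqrt\lambda|\ge3\sigma/4$, so $|\phi|\le3/2$. Lemma S1 approximates $2\phi/3$ on $J$ by an even polynomial $P'$ of degree $O(K\log(1/\epsilon))$. Multiply the corner by $P'(\sqrt{XX^\dagger/T})$. By (S4), the product is $2\epsilon$-close to $W/(2\beta)$. Choose $\epsilon=\min(1/2,\delta/(4\beta))$. ∎

## S2. Lower bounds on unitary trajectories

In all lower bounds we take $\mathcal O_j=\sum_kO_{k+j}\otimes|k\rangle\langle k|$, where $O_n|0\rangle=s_n$. We use the hybrid argument of Ref. [13] in the following form.

**Lemma S4 (Hybrid bound).** *Let $\mathcal U,\mathcal U'$ be one circuit run with the families $(O_n)$ and $(O'_n)$. Let $p_{i,n}$ be the probability that call $i$ addresses $O_n$ when $\mathcal U$ acts on a unit vector $\psi$. Then*
$$\|(\mathcal U-\mathcal U')\psi\|\le\sum_{i=1}^Q\Big(\sum_np_{i,n}\|O_n-O'_n\|^2\Big)^{1/2}.$$
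*Given $(O_n)$ and a second series $(s'_n)$, one can choose its oracles so that $\|O_n-O'_n\|=\|s_n-s'_n\|$.*

*Proof.* For the inequality, replace the calls one at a time, starting from the last. For the second claim, put $O'_n=R_nO_n$, where $R_n\in SU(2)$ acts on a plane containing both states and maps $s_n$ to $s'_n$. On this plane $R_n-I$ is a multiple of a unitary, so its norm is $\|s_n-s'_n\|$. ∎

### A. Proof of Theorem 3(a)

Take $s_n=\cos\theta|0\rangle+(-1)^n\sin\theta|1\rangle$, and let $O_n$ be the rotation by $(-1)^n\theta$. Put $q=\sin^2\theta$, $u_0=|+\rangle|0\rangle$ and $u_1=|-\rangle|1\rangle$. Then $x_k=\xi_0+(-1)^k\xi_1$, where
$$\sqrt2\,\xi_0=\cos\theta\,u_0\oplus\big((1-q)\,u_0\otimes u_0+q\,u_1\otimes u_1\big),$$
$$\sqrt2\,\xi_1=\sin\theta\,u_1\oplus\sin\theta\cos\theta\,(u_0\otimes u_1+u_1\otimes u_0).$$
These vectors are orthogonal, with $\|\xi_1\|^2=q(3-2q)/2$ and $\|\xi_0\|^2=1-\|\xi_1\|^2\ge7/16$. Since $T$ is even, $XX^\dagger=T(\xi_0\xi_0^\dagger+\xi_1\xi_1^\dagger)$. So (3) holds for $q=0$ and for all $q\in J=[2/K^2,1]$.

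The entry $(-1)^\tau\langle1|W(u_1\oplus0)$ is zero at $q=0$. For $q>0$ it equals
$$\frac{\sqrt2\,q}{\Phi(q)},\qquad\Phi(q)=q(3-2q)+\frac{2\lambda}T.$$
The same signed entry of the circuit, multiplied by $\alpha$, is a trigonometric polynomial in $\theta$ of degree at most $Q$. Average its real part over $\pm\theta$ and $\pi\pm\theta$. This gives a polynomial $p(q)$ of degree at most $Q/2$, with $|p(0)|\le\delta$ and $|p-\sqrt2q/\Phi|\le\delta$ on $J$.

Consider the polynomial
$$R(q)=\Phi(q)\,\frac{p(q)-p(0)}q-\sqrt2,$$
of degree $m\le Q/2+1$. On $J$ we have $0<\Phi(q)\le4q$, so $|R|\le8\delta$. On the other hand, $\Phi(0)\ge0>\Phi(-1/K^2)$. Thus $\Phi$ has a root $q_0\in[-1/K^2,0]$, and $R(q_0)=-\sqrt2$.

Chebyshev's extremal property says that a polynomial of degree $m$ bounded by 1 on $[-1,1]$ has modulus at most $\cosh(m\,\mathrm{arccosh}(1+y))\le e^{m\sqrt{2y}}$ at $\pm(1+y)$. Rescaling $J$ to $[-1,1]$ places $q_0$ at such a point, with $y\le6/(K^2-2)\le8/K^2$. Hence $\sqrt2\le8\delta e^{4m/K}$. The claim follows from $\sqrt2/8>1/6$. ∎

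### B. Proof of Theorem 3(b)

The hard instance is a stationary state plus a weak wave packet that moves around two rings. Take orthonormal vectors $e_*$ and $e_j,e'_j$, with $j$ modulo $\tau+2T$. They exist because $D>4\tau$. Let $U$ shift $j$ by one on both rings and fix their orthogonal complement. With $q=\sigma^2-\lambda+\lambda/T$, put
$$s_n=\sqrt{1-q}\,e_*+f_n,\qquad f_n=\sqrt{\sigma^2-\lambda}\,e_n+\frac{\sqrt\lambda}T\sum_{j=n}^{n+T-1}e'_j.$$
Let $F=(f_0,\dots,f_{T-1})$ and $\Psi=F^\dagger F$. For each $k$, the numbers $\langle f_k,f_l\rangle$ with $0\le l<T$ lie in $[0,q]$ and sum to at most $\sigma^2$. Hence $\|\Psi\|\le\sigma^2$ and $\|\Psi\circ\Psi\|\le q\sigma^2$.

The Gram matrix has entries $G_{kl}=1-q+\Psi_{kl}$ and satisfies $G\succeq(\sigma^2-\lambda)I$. By Schur's product theorem, so does $G\circ G$. By (S3), $\Gamma:=X^\dagger X+\lambda I\succeq\sigma^2I$. So (3) holds and $W=Y\Gamma^{-1}X^\dagger$.

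Let $b\in\mathbb R^T$ equal $T^{-1/2}$ on the first half of its entries and $-T^{-1/2}$ on the second half. Then
$$\|Fb\|^2=\sigma^2-\lambda+\frac{2\lambda}{T^3}\sum_{m=0}^T\min(m,T-m)^2\ge\frac{\sigma^2}6.$$
The entries of $b$ sum to zero, so
$$b^\dagger\Gamma b\le\tfrac12\big(1+2(1-q)+q\big)\sigma^2+\lambda\le\tfrac52\sigma^2.$$
Put $\phi=Fb/\|Fb\|$, $\phi'=U^\tau\phi$, $\zeta=(|0\rangle\phi)\oplus0$ and $\psi=\Psi b/\|Fb\|$. Then $Y^\dagger\phi'=\psi$ and $X^\dagger\zeta=\psi/2$. By Cauchy–Schwarz,
$$\langle\phi',W\zeta\rangle=\tfrac12\psi^\dagger\Gamma^{-1}\psi\ge\frac{\|Fb\|^2}{2\,b^\dagger\Gamma b}\ge\frac1{30}.\tag{S5}$$

Now reflect the whole trajectory by $I-2\phi\phi^\dagger$. The result is a unitary trajectory with the same $\Gamma$. Since $\tau\ge2T$, the history states and the target states occupy disjoint sites of the rings. So the targets are unchanged, while $X^\dagger\zeta$ and the entry (S5) change sign. Each history state moves by
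$$2|\langle\phi,f_k\rangle|\le\frac{2\sigma^2/\sqrt T}{\sigma/\sqrt6}=\frac{2\sqrt6}K.$$
Lemma S4 gives $2/30\le2\delta+2\sqrt6\,\alpha Q_h/K$, and hence $Q_h\ge K/(150\alpha)$.

The reflection $I-2\phi'\phi'^\dagger$ instead fixes the history states and negates $Y^\dagger\phi'$. It gives the same bound on $Q_\tau$. ∎

## S3. Trajectories with $r$ populated levels

Put $u_j=(|0\rangle+\bar\omega_j|1\rangle)v_j/\sqrt2$. These vectors are orthonormal, and $o_n=\sum_ja_j\omega_j^nu_j$. Therefore
$$x_n=\sum_{\omega\in\Omega}\omega^n\xi_\omega,\qquad\Omega=\{\omega_j\}\cup\{\omega_i\omega_j\},\tag{S6}$$
for some vectors $\xi_\omega$, and $|\Omega|\le r(r+3)/2$. On a nonresonant trajectory, $\xi_{\omega_j}=a_j(u_j\oplus0)/\sqrt2$.

Let $L=(o_0,\dots,o_{T-1})$, so that $L^\dagger L=Y^\dagger Y=G$. Let $\mathcal V=(\omega_j^k)$ be the $r\times T$ Vandermonde matrix. We use the known bound $\mathcal V\mathcal V^\dagger\succeq(T-1-2\pi/\Delta)I$ for nodes with angular separation $\Delta$ [18]. On a resolved trajectory it gives
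$$\mathcal V\mathcal V^\dagger\succeq(T/2)I.\tag{S7}$$

### A. Proof of Theorem 4

*(a)* Since $|\Omega|\le T$, the Vandermonde matrix of $\Omega$ has full row rank. So every $\xi_\omega$ lies in the range of $X$, and in particular every $u_j\oplus0$ does.

The partial isometry $V=\sum_j\omega_j^\tau v_ju_j^\dagger$ equals $YL^+$, and $\sqrt2\,VEX=Y$. Hence
$$W=YX^+=\sqrt2\,VE\,XX^+=\sqrt2\,VE.$$
Apply Lemma S3 to $A=L/(2\sqrt T)$ and $B=Y/(2\sqrt T)$ with $\nu=0$. The nonzero singular values of $A$ are at least $1/(2K_S(T))$, which gives the query counts. In the resolved case, (S7) gives $\sigma_{\min}(L)^2\ge Ta_{\min}^2/2$.

*(b)* Let $\mathcal K$ be the span of the $v_j$, and fix a unit vector $w\perp\mathcal K$. Run the *inverse* circuit on $|0\rangle w$, and put $p_n=Q^{-1}\sum_ip_{i,n}$ (or $p_n=0$ if $Q=0$). These weights sum to at most 1 and are supported on $-1\le n<T+\tau$.

Let $\mu$ be the least eigenvalue of $\Sigma=\sum_np_ns_ns_n^\dagger$ on $\mathcal K$, with unit eigenvector $f$. Let $R$ exchange $f$ and $w$ and fix their orthogonal complement. Then
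$$\sum_np_n\|Rs_n-s_n\|^2=2\sum_np_n|\langle f,s_n\rangle|^2=2\mu.$$
By (a), $W^\dagger w=0$, whereas the weight matrix $W'$ of the rotated copy has $\|W'^\dagger w\|=\sqrt2$. Lemma S4 and concavity of the square root give
$$1\le\sqrt2-\tfrac25\le\alpha Q\sqrt{2\mu}.$$

It remains to bound $\mu$. The space $\mathcal K$ is invariant under $U$, so $U^j\Sigma U^{-j}\succeq\mu I$ on $\mathcal K$ for every $j$. Sum this over $1\le j\le T'/2$. Only times $0\le n<T'$ occur, each with total weight at most 1. Thus $\sum_{n=0}^{T'-1}s_ns_n^\dagger\succeq(\mu T'/2)I$ on $\mathcal K$, which means $\mu\le2/K_S(T')^2$. This proves the first inequality. Evaluating $\sum_{n=0}^{T'-1}s_ns_n^\dagger$ on the weakest level gives $K_S(T')\ge1/a_{\min}$. ∎

For the comparison after Theorem 4, suppose the products $\omega_i\omega_j$ are distinct. Then $0\oplus(u_j\otimes u_j)$ lies in the range of $X$, and $X^\dagger$ maps it to a vector of norm $a_j^2\sqrt{T/2}$. So $K\ge\sqrt2/a_{\min}^2$. Also $\|Y\|\ge\sqrt T\,a_{\max}$, so (4) gives $\alpha_0\ge2a_{\max}K$.

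### B. Proof of Theorem 5

*Upper bound.* Take
$$\widetilde W=\sqrt2\;g_N[Y/\sqrt T]\;g_N[L/\sqrt T]^\dagger E,$$
which costs $O(N)$ queries. Fix $n\in\mathbb Z$. By (S7), the system $\mathcal Vb=(\omega_j^n)_j$ has a solution with $\|b\|^2\le2r/T$. Then $o_n=Lb$ and $s_{n+\tau}=Yb$. Decompose $L/\sqrt T$ and $Y/\sqrt T$ as in Lemma S3. We get
$$\widetilde Wx_n-s_{n+\tau}=\sqrt T\sum_j\varsigma_j\big(g_N(\varsigma_j)^2-1\big)|l'_j\rangle\langle m_j|b\rangle.$$
By (S1), $x(1-g_N(x)^2)\le2x\min(1,3(Nx)^{-3})\le3/N$ on $[0,1]$. The error is thus at most $3\sqrt{2r}/N$, and $N=O(\sqrt r/\delta)$ suffices.

*Lower bound.* We average over a hypercube of instances, as in Assouad's method. Fix orthonormal $v_1,\dots,v_r$ with $v_r=|0\rangle$. Put $a_j=a:=4\delta/\sqrt{r-1}$ for $j<r$, and $a_r=\sqrt{1-16\delta^2}$. For $z\in\{0,1\}^{r-1}$, with $z_r=0$, let
$$\omega_j=\exp\big(i(\varphi+2\pi j/r+\pi z_j/\tau)\big).$$
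Choose $\varphi$ so that all these finitely many trajectories are nonresonant. Their angular separation is at least $\pi/r$, so they are resolved.

For each $z$, fix the oracles
$$O_n=\omega_r^n(2h_nh_n^\dagger-I),\qquad h_n=\frac{|0\rangle+\bar\omega_r^ns_n}{\sqrt{2+2a_r}}.$$
They satisfy $O_n|0\rangle=s_n$. Flipping one bit of $z$ moves $s_n$ by at most $2a$, and hence moves $O_n$ by at most $2\sqrt2a$.

Let $\widetilde W_z/\alpha$ be the matrix encoded on instance $z$, and put
$$\varepsilon_j(z)=\big\|\widetilde W_z(u_j\oplus0)/\sqrt2-\omega_j^\tau v_j\big\|.$$
Take the long-time average of the square of (6). Distinct frequencies in (S6) are orthogonal in this average, so $a^2\sum_{j<r}\varepsilon_j(z)^2\le\delta^2$. Thus the mean of $\varepsilon_j(z)$ over $j<r$ and $z$ is at most $1/4$. It follows that some $z,z'$ differing only in bit $j$ have $\varepsilon_j(z)+\varepsilon_j(z')\le1/2$.

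Between these two instances, $\omega_j^\tau$ changes sign and $u_j$ moves by at most $\pi/(\sqrt2\tau)$. The triangle inequality and Lemma S4 give
$$2\le\frac12+\frac{\pi\alpha}{2\tau}+\frac{\|\widetilde W_z-\widetilde W_{z'}\|}{\sqrt2}\le1+2a\alpha Q.$$
Therefore $Q\ge1/(2a\alpha)=\sqrt{r-1}/(8\alpha\delta)$. ∎
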